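# SCALEDGD FOR UNDERPARAMETERIZED MATRIX FACTORIZATION: A NEAR-OPTIMAL ENTRANCE TIME AT EVERY RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the time that scaled gradient descent (ScaledGD) needs to find a best rank-$k$ approximation of a positive semidefinite matrix of rank $d>k$. Recent work proves almost-sure convergence for every fixed step size $\eta\in(0,1)$, but leaves open how long it takes for the linear rate to begin. We bound this time for every such step size, when the Gaussian range initialization includes polylogarithmically many power steps. The number of these steps does not depend on the eigenvalues. With high probability, $\widetilde O(1/\Delta)$ matrix–block products suffice, initialization included, where $\Delta$ is the relative eigengap. The bound has no polynomial factor in $k$, does not involve the condition number, and is optimal for the method up to logarithms. We also obtain the exact local contraction factor and a gap-free $\widetilde O(1/t)$ bound at every rank. The proof rests on an approximate monotonicity of the Jacobian along trajectories.

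## 1 INTRODUCTION

Matrix factorization is a standard model for asking why gradient methods succeed on nonconvex problems. Randomly initialized gradient descent avoids strict saddles almost surely (Lee et al., 2016), but it can take exponential time to pass them (Du et al., 2017). Almost-sure convergence therefore does not settle efficiency.

Given a positive semidefinite $M\in\mathbb R^{n\times n}$ of rank $d$, ScaledGD (Tong et al., 2021) minimizes $\frac14\|M-XX^\top\|_F^2$ over $X\in\mathbb R^{n\times k}$ by iterating

$$X_{t+1}=(1-\eta)X_t+\eta MX_t(X_t^\top X_t)^{-1}.\tag{1}$$

For $k<d$, Anonymous (2026) proves almost-sure convergence to a minimizer for every $\eta\in(0,1)$, given an eigengap. The error bound contains a random constant of unknown size, and that paper names the general-rank entrance time as its main open quantitative problem. We ask:

*How many iterations does ScaledGD need? Must this number grow with the rank?*

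The difficulty is that, in an eigenbasis of $M$, each row of $X_t$ is multiplied by a different matrix. A lower bound on the initial overlap with the leading eigenspace does not propagate as it does for subspace iteration. The trajectory may also pass many saddles, and its only randomness is in the initialization.

**Contributions.**

- *(i) A near-optimal entrance time.* For a power-scheme initialization and every fixed $\eta\in(0,1)$, Theorem 3.1(i) replaces the unknown random constant by a deterministic bound. The total cost is $\widetilde O(1/\Delta)$ block products at every rank. Proposition 6.1 gives an $\Omega(1/\Delta)$ lower bound.
- *(ii) The exact local factor.* The contraction factor is $\max\{1-\eta\Delta,|1-2\eta|\}$, in place of $(1-\eta(1-\eta)\Delta/2)^{1/2}$.
- *(iii) Gap-free rates at every rank.* Theorem 3.1(ii) needs no eigengap. Anonymous (2026) has such a bound only for $k=1$.

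The update (1) is unchanged: it uses no added noise, deflation, or oversampling. The entrance-time bound does require the power steps, and we do not prove it for a plain Gaussian sketch.

## 2 RELATED WORK

Table 1 lists the closest guarantees for $k<d$.

Table 1: Guarantees for underparameterized ScaledGD.

| Work | Initialization | Guarantee | Time to an optimum | Step size |
|---|---|---|---|---|
| Li et al. (2025) | Nyström | Weak optimality | Not established | Fixed or accuracy-dependent |
| Jedra & Shah (2025) | Gaussian range | Rank one | $\widetilde O(1/\Delta)$ | $1/2$ |
| Anonymous (2026) | Random range | Rank $k$ | Unquantified | $(0,1)$ |
| This work | Gaussian range with power steps | Rank $k$, also gap-free | $\widetilde O(1/\Delta)$ | $(0,1)$ |

**Underparameterized ScaledGD.** Anonymous (2026, Theorem 3.1 and Corollary B.10) assumes an eigengap and an initial law with a density on the matrices whose columns lie in $\operatorname{range}(M)$. It proves that, almost surely, $\|X_t-X_\star\|_F\le C_X\rho_\eta^t$ for a minimizer $X_\star$, a finite random $C_X$, and $\rho_\eta=(1-\eta(1-\eta)\Delta/2)^{1/2}$. We take the whitened coordinates and the radial recursion from that paper. Jedra & Shah (2025) introduced the Heron interpretation at rank one and reach higher ranks by deflation. The whitened iteration is also the NIC algorithm of Miao & Hua (1998), whose fixed-step convergence was posed as a problem by Hua & Chen (2004).

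**Eigenspace algorithms.** Our initialization is the power scheme described by Halko et al. (2011). Subspace iteration already has a gap-free $\widetilde O(1/t)$ rate, and block Krylov methods are faster (Musco & Musco, 2015). Our result concerns the nonlinear iteration (1) and does not claim a faster eigensolver. Alimisis & Vandereycken (2022) give rates for Grassmannian steepest descent, a different update.

**Saddle escape and shadowing.** Jin et al. (2017) escape saddles by adding small random perturbations. We use such perturbations only within the proof, and remove them by shadowing. Shadowing is classical in dynamics (Pilyugin, 1999) and was applied to optimization by Orvieto & Lucchi (2019). Our energy identity (24) is a discrete form of the logarithmic convexity method of Agmon & Nirenberg (1967).

## 3 SETTING AND MAIN RESULT

→ **Problem and Initialization.** Write $M=U\Lambda U^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Let $1\le k<d$, let $M_k$ be a best rank-$k$ approximation, and put $\Delta:=1-\lambda_{k+1}/\lambda_k$. The operator norm is $\|\cdot\|$.

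Draw a standard Gaussian $\Omega\in\mathbb R^{n\times k}$ and set

$$G:=M^q\Omega,\qquad X_0:=MG(G^\top MG)^{-1/2}.\tag{2}$$

This is the normalized initialization of Anonymous (2026), with a specific sketch $G$ and no radial randomization. Some restriction on the law is necessary, because a density can concentrate arbitrarily close to a saddle.

→ **Quantitative Convergence of the Iterates.**

**Theorem 3.1** (Explicit and gap-free rates at every rank)**.** *Fix $0<\eta<1$. There are constants $C_0,C$, depending only on $\eta$, with the following property. Let $0<\delta<1$ and let $q\ge C_0\log^7(2d/\delta)$ be an integer. With probability at least $1-\delta$, all iterates of (1)–(2) have full column rank and satisfy both statements below.*

*(i) Gap-dependent rate. If $\Delta>0$, put*

$$\varrho:=\max\{1-\eta\Delta,\ |1-2\eta|\},\qquad L:=\log\frac{dq}{\delta\Delta}.$$

*There is an $X_\star$ with $X_\star X_\star^\top=M_k$ such that, for every $t\ge0$,*

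$$\|X_t-X_\star\|_F\le\sqrt{\lambda_1}\,e^{CL^4}\varrho^t,\qquad \|X_tX_t^\top-M_k\|_F\le\lambda_1e^{CL^4}\varrho^t.\tag{3}$$

*(ii) Gap-free rate. For any $\Delta\ge0$ and every $t\ge1$, with $\varepsilon_t:=C\log^3(dqt/\delta)/t$,*

$$\begin{aligned}\|M-X_tX_t^\top\|&\le(1+\varepsilon_t)\lambda_{k+1}+\varepsilon_t^2\lambda_1,\\ \|M-X_tX_t^\top\|_F&\le(1+\varepsilon_t)\|M-M_k\|_F+\varepsilon_t^2\sqrt k\,\lambda_1.\end{aligned}\tag{4}$$

The choice $q=\lceil C_0\log^7(2n/\delta)\rceil$ needs no spectral information. It gives $\|X_tX_t^\top-M_k\|_F\le\epsilon\lambda_1$ after a total of

$$O\!\left(\log^7\frac{2n}{\delta}+\frac1\Delta\Big(\log^4\frac{2n}{\delta\Delta}+\log\frac1\epsilon\Big)\right)\tag{5}$$

block products. When $q\Delta\ll1$, the initialization need not be near a minimizer (Proposition 6.1), so ScaledGD itself must select the leading subspace.

## 4 THE HIDDEN MONOTONICITY OF SCALEDGD

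From now on, rescale so that $\lambda_k=1$, and put $\alpha:=1-\eta$. Constants $C,c>0$ depend only on $\eta$. The symbol $O(a)$ denotes a matrix or linear map of operator norm at most $Ca$. Spaces of matrices carry the Frobenius inner product.

→ **Whitened Dynamics.** Writing $X_t=U\Lambda^{1/2}Z_t$ turns (1) into $Z_{t+1}=\mathcal T(Z_t)$, where

$$\mathcal T(Z):=\alpha Z+\eta V,\qquad \hat K:=(Z^\top\Lambda Z)^{-1},\qquad V:=\Lambda Z\hat K,\qquad \hat S:=\Lambda-VZ^\top\Lambda .$$

**Lemma 4.1** (Condition-free smoothness)**.** *The derivatives in a direction $\xi$ are*

$$DV=\hat S\xi\hat K-V\xi^\top V,\qquad D\hat K=-\hat K\xi^\top V-V^\top\xi\hat K,\qquad D\hat S=-\hat S\xi V^\top-V\xi^\top\hat S.\tag{6}$$

*If $V,\hat K,\hat S$ have norm at most $2$ at $Z$, then they and their first two derivatives are bounded by an absolute constant on $\{Z':\|Z'-Z\|\le1/20\}$. The derivative bounds hold in both operator and Frobenius norms.*

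→ **Frames and Duality.** Let $Z=QW^{1/2}$ be the polar decomposition, and choose $P$ so that $[Q,P]$ is orthogonal. Define

$$K:=(Q^\top\Lambda Q)^{-1},\qquad S:=(P^\top\Lambda^{-1}P)^{-1},\qquad E:=P^\top\Lambda QK.$$

Block inversion gives

$$\Lambda QK=Q+PE,\qquad\Lambda^{-1}PS=P-QE^\top,\qquad P^\top\Lambda P=S+EK^{-1}E^\top.\tag{7}$$

Hence $V=(Q+PE)W^{-1/2}$, $\hat K=W^{-1/2}KW^{-1/2}$ and $\hat S=PSP^\top$. By *duality* we mean the substitution

$$(\Lambda,Q,P,K,S,E)\mapsto(\Lambda^{-1},P,Q,S,K,-E^\top),$$

which preserves the definitions of $K,S,E$.

On $\mathbb R^{(d-k)\times k}$, define the self-adjoint operators

$$Bu:=\alpha u+\eta SuK,\qquad Nu:=2\eta^2(EE^\top uK+SuE^\top E).$$

Then $B\succeq\alpha I$, $N\succeq0$, and $\|B\|=\alpha+\eta\chi(Z)$, where

$$\chi(Z):=\|S\|\,\|K\|=\|\hat S\|\,\|Z\hat KZ^\top\|.$$

→ **Localization.** For $0<x<1$, let $\Pi_-$ project onto the coordinates with $\lambda_i\le1-x$. Let $\Pi_+$ project onto those with $\lambda_i^{-1}\le1-x$, and put $\Pi_0:=I-\Pi_--\Pi_+$. Set $r:=(1+|1-2\eta|)/2$ and $C_W:=40/(1-r)$. We call $Z$ *$x$-localized* if

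$$\|S\|,\|K\|\le1+\frac x{10},\qquad\|W-I\|\le C_Wx^2,\qquad\|\Pi_-Q\|,\|\Pi_+P\|\le C_\Pi x^2.\tag{8}$$

This places no restriction on the position of the subspace inside the spectral window $\Pi_0$.

**Lemma 4.2** (One localized step)**.** *Let $Z$ be $x$-localized, with $x$ small enough in terms of $\eta$ and $C_\Pi$. Let $Z'=\mathcal T(Z)+\nu$ with $\|\nu\|_F\le x^3$. Then $Z'$ has full column rank, and $P'$ can be chosen so that the following hold.*

*(i) $\|E\|\le2x$ and $\|W'-I\|\le r\|W-I\|+5x^2$.*

*(ii) $Q'$ and $P'$ are within $C_Qx^3$ of*

$$\bar Q:=(Q+\eta PE)(I+\eta^2E^\top E)^{-1/2},\qquad\bar P:=(P-\eta QE^\top)(I+\eta^2EE^\top)^{-1/2},$$

*respectively, where $C_Q$ does not depend on $C_\Pi$.*

*(iii) $K'=K-2\eta E^\top E+O(x^3)$ and $S'=S-2\eta EE^\top+O(x^3)$. Consequently,*

$$B'=B-N+O(x^3).\tag{9}$$

*(iv) Write tangent vectors at $Z$ as $Pu+Z(s+w)$, with $s$ symmetric and $w$ skew, and likewise at $Z'$. In the coordinates $(u,s,w)$,*

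$$D\mathcal T(Z)=\begin{pmatrix}B+O(x^2)&O(x)&O(\|\nu\|)\\O(x)&(1-2\eta)I+O(x^2)&O(\|\nu\|)\\O(x)&O(x^2)&I+O(\|\nu\|)\end{pmatrix}.\tag{10}$$

We fix $C_\Pi:=20C_Q/\eta$. Equations (9)–(10) say that the main block of the Jacobian decreases in the Loewner order, up to a cubic error. Appendix A proves both lemmas.

## 5 GLOBAL CONVERGENCE ANALYSIS

The proof halves the localization scale repeatedly. We first show that a slightly perturbed trajectory achieves each halving quickly. We then transfer this conclusion to the unperturbed trajectory. The proofs are in Appendix B.

Split $U^\top\Omega$ into its first $k$ rows $\Omega_1$ and its remaining rows $\Omega_2$. Split $\Lambda$ into $\Lambda_1,\Lambda_2$ in the same way, and put

$$\Gamma:=\Omega_2\Omega_1^{-1},\qquad\Upsilon:=\Lambda_2^{q+1/2}\Gamma\Lambda_1^{-q-1/2},\qquad\iota(\Gamma):=\begin{pmatrix}I\\\Upsilon\end{pmatrix}(I+\Upsilon^\top\Upsilon)^{-1/2}.$$

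The whitened initialization equals $\iota(\Gamma)$ times an orthogonal matrix. The iteration commutes with right orthogonal multiplication, so we may take $Z_0=\iota(\Gamma)$.

For $j\ge0$, define

$$\ell_j:=\log\frac{dq}\delta+j,\quad x_j:=\frac{200\ell_0}{2^jq},\quad\sigma_j:=e^{-C_\sigma\ell_j},\quad p_j:=\Big\lceil\frac{C_p\ell_j}{x_j}\Big\rceil,\quad\beta_j:=C_\beta p_j\ell_j,\quad m_j:=\lceil C_m\ell_j^2\rceil .$$

Put $R:=e^{3\ell_0}$, $t_0:=0$, $t_j':=t_j+m_jp_j$ and $t_{j+1}:=t_j'+2p_j$. *Epoch $j$* is the interval $[t_j,t_{j+1})$, on which we write $x(t):=x_j$. It begins with $m_j$ *stages* of length $p_j$.

The constants are chosen large in the order $C_\sigma,C_p,C_\beta,C_m,C_0$. In particular $\sigma_j\le x_j^3$. Since $C_0$ is chosen last,

$$\epsilon_0:=\sum_{j\ge0}x_j\ell_j^6\le C\ell_0^7/q\tag{11}$$

is below any threshold determined by the other constants. We use this without further mention. It gives

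$$t_{j+1}\le C\ell_j^3/x_j\le x_j^{-2},\qquad \max\{d,\,1/\delta,\,1/x_j\}\le e^{\ell_j}.\tag{12}$$

In bounds of the form $e^{C\ell_j}$, the constant $C$ does not depend on the five constants just listed.

### 5.1 SADDLE ESCAPE ALONG PERTURBED TRAJECTORIES

A trajectory $Z_0=\iota(\Gamma)$, $Z_{t+1}=\mathcal T(Z_t)+\nu_t$ is *$j$-admissible* if

$$\|\Gamma\|\le2R,\qquad\|\nu_t\|_F\le\sigma_j\ \text{ for all }t,\qquad\chi(Z_{t_i'})\le1+x_i/500\ \text{ for all }i<j.$$

**Lemma 5.1** (Propagation of localization)**.** *On a $j$-admissible trajectory, $Z_t$ is $x(t)$-localized for every $t<t_{j+1}$.*

In epoch $j$, perturb only the first step of each stage, by an independent uniform point of the Frobenius ball of radius $\sigma_j$. We measure progress by

$$\Psi_j(Z):=\log\operatorname{tr}\exp\big(\beta_j(B-I)\big).$$

**Lemma 5.2** (Progress in one stage)**.** *Fix a $j$-admissible history up to the start of a stage in epoch $j$, and suppose that $\chi>1+x_j/2000$ there. During the stage, $\Psi_j$ changes by at most $-\theta+C\ell_j^3x_j$, where $\theta\ge0$ and $\Pr(\theta>10^{-3})\ge1/22$.*

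A successful stage removes a constant fraction of the weight of the most unstable modes, however many there are. This is why no factor of $k$ appears.

**Proposition 5.3** (Progress in one epoch)**.** *Given any $j$-admissible history up to time $t_j$, the perturbed trajectory satisfies $\chi(Z_{t_j'})\le1+x_j/1000$ with probability at least $1-e^{-3\ell_j}$.*

### 5.2 REMOVING THE PERTURBATIONS

Let $T=t_j'$. On paths $y=(\Gamma,Z_0,\dots,Z_T)$, with the Euclidean norm, define

$$F(y):=\big(Z_0-\iota(\Gamma),\ Z_1-\mathcal T(Z_0),\ \dots,\ Z_T-\mathcal T(Z_{T-1})\big).$$

**Lemma 5.4** (Polynomial right inverse)**.** *At every $j$-admissible path, $DF$ is surjective and its pseudoinverse satisfies $\|DF^\dagger\|\le e^{C\ell_j}$.*

The bound is polynomial in $dq2^j/\delta$, and it holds even when the path stays near saddles for a long time.

**Lemma 5.5** (Shadowing that nearly preserves probability)**.** *Fix perturbations of norm at most $\sigma_j$. Let $\mathcal B$ be a measurable set of matrices $\Gamma$ whose perturbed trajectories are $j$-admissible. There is a map $h$ on $\mathcal B$ with*

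$$\Pr(\Gamma\in h(\mathcal B))\ge\Pr(\Gamma\in\mathcal B)-e^{-3\ell_j},$$

*such that the unperturbed path from $h(\Gamma)$ is within $e^{-10\ell_j}$ of the perturbed path from $\Gamma$.*

**Proposition 5.6** (Localization for all time)**.** *With probability at least $1-\delta$, the unperturbed iterate $Z_t$ is $x(t)$-localized for every $t\ge0$.*

Appendix C derives Theorem 3.1 from this proposition.

## 6 SHARPNESS OF THE RATES

**Proposition 6.1** (Lower bound)**.** *Let $\Lambda=\operatorname{diag}(I_k,(1-\Delta)I_k)$ with $0<\Delta<1$. For any $q\ge0$ and $\eta\in(0,1)$, with probability at least $1/2$, the largest principal angle $\vartheta_t$ between $\operatorname{range}(X_t)$ and the leading eigenspace satisfies*

$$\tan\vartheta_t\ge(1-\Delta)^{t+q+1}\qquad\text{for all }t\ge0.$$

For $\Delta\le1/2$, reaching angle $\epsilon$ therefore needs $\Omega(\Delta^{-1}\log(1/\epsilon))$ block products. This matches (5) up to logarithms.

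At a minimizer, the multipliers normal to the set of minimizers are $1-2\eta$ and $1-\eta(1-\lambda_j/\lambda_i)$ for $i\le k<j$ (Anonymous, 2026, Lemma A.9). Their largest modulus is $\varrho$, and $\varrho<\rho_\eta$. This improvement of the factor does not need the power steps.

**Corollary 6.2** (General range initialization)**.** *For $k<d$, the almost-sure bound of Anonymous (2026) quoted in §2 holds with $\varrho$ in place of $\rho_\eta$.*

## 7 CONCLUSION

After a polylogarithmic initialization, ScaledGD with any fixed step size in $(0,1)$ finds a best rank-$k$ approximation in $\widetilde O(1/\Delta)$ iterations. Approximate monotonicity of the Jacobian gives both the simultaneous escape along many directions and the shadowing estimate.

The same bound for $q=0$ is not proved here, because (9) needs a narrow spectral window. The logarithmic exponents and the dependence on $\eta$ are not optimized. The constants are large, so the result is a complexity statement and not a practical prescription for $q$.

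## A PROOFS :: LOCAL STRUCTURE AND INITIALIZATION

### A.1 Proof of Lemma 4.1

Differentiating the inverse gives $D\hat K$, and the product rule gives $DV$ and $D\hat S$. While the three norms are at most $3$, each derivative in (6) has norm at most $18\|\xi\|$. So the norms stay below $3$ along any segment of length $1/20$, and the bound on $\hat K$ preserves full rank. Applying (6) twice bounds the second derivatives. □

### A.2 Proof of Lemma 4.2

**Step 1: the residual.** Put $\Theta:=(\Lambda-I)\Pi_0$, so that $\|\Theta\|\le x/(1-x)$. By $P^\top Q=0$ and (7),

$$E=P^\top\Theta QK+P^\top(\Lambda-I)\Pi_-QK+P^\top\Pi_+(I-\Lambda^{-1})(Q+PE).$$

The last two terms have total norm at most $C_\Pi x^2(3+\|E\|)$. Hence $\|E\|\le2x$ and $E=P^\top\Theta QK+O(x^2)$.

Multiplying the first two identities in (7) by $\Pi_0$ gives $\Pi_0QK=\Pi_0Q+O(x)$ and $\Pi_0PS=\Pi_0P+O(x)$. Thus $E$, $EK$ and $SE$ all equal $P^\top\Theta Q+O(x^2)$, and

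$$EK=E+O(x^2),\qquad SE=E+O(x^2).\tag{13}$$

**Step 2: the polar factors.** We have

$$\mathcal T(Z)=Q(\alpha W^{1/2}+\eta W^{-1/2})+\eta PEW^{-1/2},\tag{14}$$

$$\mathcal T(Z)^\top\mathcal T(Z)-I=(W-I)(\alpha^2I-\eta^2W^{-1})+\eta^2W^{-1/2}E^\top EW^{-1/2}.\tag{15}$$

Since $\alpha^2-\eta^2=1-2\eta$, this proves (i) and full rank.

By (14), $Z'=Q(I+H)+\eta PE+O(x^3)$ for a symmetric $H=O(x^2)$. Therefore $W'^{-1/2}=I-H-\frac{\eta^2}2E^\top E+O(x^3)$, and $Q'=\bar Q+O(x^3)$. The matrix $[\bar Q,\bar P]$ is orthogonal. Taking $P'$ to be the polar factor of $(I-Q'Q'^\top)\bar P$ gives $P'=\bar P+O(x^3)$. This step used only $\|E\|\le2x$ and the bounds on $W$ and $\nu$, which proves (ii).

**Step 3: monotonicity.** By (7),

$$(Q+\eta PE)^\top\Lambda(Q+\eta PE)=A^{-1}+\eta^2E^\top SE,\qquad A:=(I+\eta E^\top E)^{-1}K(I+\eta E^\top E)^{-1}.$$

By (13), $A=K-2\eta E^\top E+O(x^3)$, and the inverse of the left side is

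$$(I+\eta^2AE^\top SE)^{-1}A=A-\eta^2E^\top E+O(x^3).$$

Multiplying on both sides by $(I+\eta^2E^\top E)^{1/2}$ gives $\hat K(\bar Q)=K-2\eta E^\top E+O(x^3)$. Duality gives $\bar P^\top\hat S(\bar Q)\bar P=S-2\eta EE^\top+O(x^3)$. By Lemma 4.1 at $Q$, replacing $\bar Q,\bar P$ by $Q',P'$ costs $O(x^3)$. This proves (iii).

**Step 4: linearization.** By (6), up to an $O(x^2)$ linear map of $(u,s)$,

$$D\mathcal T[Pu+Zs]=P(Bu-\eta Es)+Q\big((1-2\eta)s-\eta u^\top E\big).$$

The new coordinates are obtained by multiplying by $P'^\top=P^\top-\eta EQ^\top+O(x^2)$ and by $Z'^\dagger=Q^\top+\eta E^\top P^\top+O(x^2)$. This gives the first two columns of (10). Right orthogonal equivariance gives $D\mathcal T[Zw]=\mathcal T(Z)w=Z'w-\nu w$, which is the third column. □

### A.3 The initialization

Put $Q_*:=(I+\Upsilon^\top\Upsilon)^{-1/2}$ and $P_*:=(I+\Upsilon\Upsilon^\top)^{-1/2}$. The initial frames are $Q_0=\iota(\Gamma)$ and $P_0=\binom{-\Upsilon^\top}{I}P_*$. Later frames are chosen as in Lemma 4.2.

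**Lemma A.1** (Properties of the initialization)**.**

*(i) The log-density of $\Gamma$ is $d^2$-Lipschitz, and $\Pr(\|\Gamma\|>R)\le\delta/2$.*

*(ii) On $\|\Gamma\|\le3R$, the first two derivatives of $\iota$ are bounded by $e^{C\ell_0}$.*

*(iii) If $\|\Gamma\|\le2R$, then $Z_0$ is $x_0$-localized and $\|S_0\|,\|K_0\|\le1+x_0/20$.*

*(iv) Let $\|\Gamma\|\le2R$ and $\zeta\in\mathbb R^{d\times k}$. Put $u=P_0^\top\zeta$, and let $w$ be the skew part of $Z_0^\top\zeta$. Then*

$$\langle u,(I-B_0)u\rangle\ge\frac{\eta x_0}4\|u\|_F^2-e^{C\ell_0}\big(\|D\iota^\top\zeta\|_F^2+\|w\|_F^2\big).\tag{16}$$

*Proof.* **Step 1: the law of $\Gamma$.** Given $\Omega_1$, the density of $\Gamma$ is proportional to $|\det\Omega_1|^{d-k}e^{-\|\Gamma\Omega_1\|_F^2/2}$. Integrating over $\Omega_1$ gives a density proportional to $\det(I+\Gamma^\top\Gamma)^{-d/2}$. Its log-gradient $-d\,\Gamma(I+\Gamma^\top\Gamma)^{-1}$ has Frobenius norm at most $d^2$.

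By Markov's inequality, $\|\Omega_2\|_F\le d/\sqrt\delta$ except with probability $\delta/4$. The reciprocal norm of each row of $\Omega_1^{-1}$ is distributed as $|N(0,1)|$. So $\|\Omega_1^{-1}\|_F\le4k^{3/2}/\delta$ except with probability $\delta/4$. The product of these bounds is at most $R$, proving (i).

The linear map $\Gamma\mapsto\Upsilon$ is a contraction. The map $A\mapsto A^{-1/2}=\frac2\pi\int_0^\infty(A+z^2I)^{-1}dz$ has bounded first and second derivatives on $A\succeq I$. This proves (ii).

**Step 2: localization.** Write $x=x_0$ and omit the time index. The rows of $Q$ with $\lambda_i\le1-x/40$ form a matrix of norm at most $2Re^{-qx/40}\le2x^2$. Hence $K^{-1}\succeq(1-x/40)(1-4x^4)I$, so $\|K\|\le1+x/20$. The bound for $S$ is dual. Also $W=I$ and

$$\|\Pi_-\Upsilon\|,\ \|\Upsilon\Pi_+\|\le2Re^{-qx}\le\varepsilon:=e^{-100\ell_0}.$$

Here $\Pi_-$ is restricted to the last $d-k$ coordinates and $\Pi_+$ to the first $k$. It follows that $\|\Pi_-Q\|,\|\Pi_+P\|\le\varepsilon$, proving (iii).

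**Step 3: modes outside the window are stable.** We have $\hat S\Pi_-=(I-VQ^\top)\Lambda\Pi_-=\Lambda\Pi_-+O(\varepsilon)$. Hence

$$\hat S=\Lambda\Pi_-+(I-\Pi_-)\hat S(I-\Pi_-)+O(\varepsilon).$$

With $\mu=x/20$, this and its dual give

$$S\preceq(1+\mu+C\varepsilon)I-xP^\top\Pi_-P,\qquad K\preceq(1+\mu+C\varepsilon)I-xQ^\top\Pi_+Q.$$

Since $(I-P_*)^2\preceq\Upsilon\Upsilon^\top$ and $(I-Q_*)^2\preceq\Upsilon^\top\Upsilon$,

$$\|(I-P_*)\Pi_-\|,\ \|(I-Q_*)\Pi_+\|\le\varepsilon.\tag{17}$$

Write $[u]:=(I-\Pi_-)u(I-\Pi_+)$. By (17),

$$\|\Pi_-Pu\|_F^2+\|uQ^\top\Pi_+\|_F^2\ge(1-C\varepsilon)\|u\|_F^2-\|[u]\|_F^2 .$$

Using $\langle u,SuK\rangle\le\frac{1+\mu}2(\langle u,Su\rangle+\langle u,uK\rangle)$, we obtain

$$\langle u,(I-B)u\rangle\ge\frac{\eta x}3\|u\|_F^2-\frac{\eta x}2\|[u]\|_F^2.\tag{18}$$

**Step 4: modes inside the window are controlled by $\Gamma$.** Since $\iota^\top\iota=I$, we have $D\iota[\dot\Gamma]=PP_*\dot\Upsilon Q_*+Q\dot w$ with $\dot w$ skew. Therefore

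$$\langle D\iota^\top\zeta,\dot\Gamma\rangle=\langle P_*uQ_*,\dot\Upsilon\rangle+\langle w,\dot w\rangle .$$

Choose $\dot\Upsilon=[P_*uQ_*]$. It is supported in the window, so $\|\dot\Gamma\|_F\le(1-x)^{-2q-1}\|\dot\Upsilon\|_F\le e^{C\ell_0}\|\dot\Upsilon\|_F$. Together with (ii), this gives

$$\|[P_*uQ_*]\|_F\le e^{C\ell_0}\big(\|D\iota^\top\zeta\|_F+\|w\|_F\big).$$

By (17), $P_*[u]Q_*$ is within $C\varepsilon\|u\|_F$ of $[P_*uQ_*]$. Hence

$$\|[u]\|_F\le(1+4R^2)\big(\|[P_*uQ_*]\|_F+C\varepsilon\|u\|_F\big).$$

Since $R^2\varepsilon=e^{-94\ell_0}$, substitution into (18) proves (16). □

## B PROOFS :: GLOBAL ANALYSIS

### B.1 Proof of Lemma 5.1

We show by induction on $i\le j$ that $Z_{t_i}$ is $x_i$-localized with $\|S\|,\|K\|\le1+x_i/20$. Lemma A.1 gives the case $i=0$. Write $x=x_i$ and $p=p_i$.

**Step 1: invariance within an epoch.** By Lemma 4.2(iii), each of $\|S\|,\|K\|$ increases by at most $Cx^3$ per step. Over any part of the epoch, the increase is at most

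$$C\ell_i^3x^2\le10^{-4}x.\tag{19}$$

Lemma 4.2(i) preserves the bound on $W$. For any coordinate projector $\Pi$, Lemma 4.2(ii) and (7) give

$$\begin{aligned}\|\Pi Q'\|&\le(\alpha+\eta\|\Lambda\Pi\|\|K\|)\|\Pi Q\|+C_Qx^3,\\\|\Pi P'\|&\le(\alpha+\eta\|\Lambda^{-1}\Pi\|\|S\|)\|\Pi P\|+C_Qx^3.\end{aligned}\tag{20}$$

For $\Pi_-$ and $\Pi_+$, respectively, the factors are at most $1-\eta x/2$. Thus (8) persists throughout the epoch.

**Step 2: separate bounds on $S$ and $K$.** Suppose $i<j$. Interlacing gives $\|K\|\ge1$, so admissibility gives $\|S\|\le1+x/500$ at time $t_i'$. If $\|S\|\ge1-x/100$ at that time, then $\|K\|\le(1+x/500)/(1-x/100)$.

Otherwise, (19) keeps $\|S\|\le1-x/200$ for the rest of the epoch. Apply (20) to the projector $\Pi_{\le k}$ onto the first $k$ coordinates. After $p$ steps, $\|\Pi_{\le k}P\|\le Cx^2$, and so $K^{-1}\succeq Q^\top\Pi_{\le k}Q\succeq(1-Cx^4)I$.

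In both cases, $\|S\|,\|K\|\le1+x/40$ throughout $[t_i'+p,t_{i+1}]$.

**Step 3: halving the scale.** During the last $p$ steps, apply (20) to the projectors at scale $x/2$. The factors are at most $1-\eta x/4$, so both norms end below $5C_Qx^2/\eta=C_\Pi(x/2)^2$. Similarly, $\|W-I\|$ ends below $10x^2/(1-r)=C_W(x/2)^2$. This closes the induction. □

### B.2 Proof of Lemma 5.2

Omit the index $j$, and number the times in the stage $0,\dots,p$. Thus $Z_1=\mathcal T(Z_0)+\nu$, and the other steps are unperturbed. By Lemma 5.1, all these iterates are $x$-localized for every $\|\nu\|_F\le\sigma$. Define

$$b:=\|B_0\|\ge1+\frac{\eta x}{2000},\qquad\bar B_t:=B_0-\sum_{i<t}N_i,\qquad A:=bI-\bar B_p .$$

By (9), $\|B_t-\bar B_t\|\le Cpx^3$. Hence, for $t\le p$,

$$0\preceq\bar B_t\preceq bI,\qquad bI-\bar B_t\preceq A,\qquad\sum_{i<p}N_i\preceq A.$$

Put $\varepsilon:=p^2x^3\le C\ell^2x$, which is small. Fix $v$ with $\|v\|_F=1$, and put $a:=\langle v,Av\rangle$.

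**Step 1: propagation of a tangent vector.** Differentiate with respect to $\nu$ in the direction $P_0v$. Let $u_t,s_t$ be the first two coordinates of the derivative of $Z_t$, divided by $b^{t-1}$. Then $\|u_1-v\|_F\le Cx^2$ and $\|s_1\|_F\le Cx$. For $t\ge1$ the skew coordinate does not feed back, and (10) gives

$$\|u_{t+1}-b^{-1}\bar B_tu_t\|_F\le Cpx^3\|u_t\|_F+Cx\|s_t\|_F,\qquad\|s_{t+1}\|_F\le r\|s_t\|_F+Cx\|u_t\|_F .$$

Induction yields $\|u_t\|_F\le2$ and $\|s_t\|_F\le Cx$. It follows that $\|u_p-z_p\|_F\le C\varepsilon$, where $z_1=v$, $z_{t+1}=(I-H_t)z_t$, and $H_t:=I-\bar B_t/b$.

Since $0\preceq H_t\preceq I$, we have $\langle z_t,H_tz_t\rangle\le\|z_t\|_F^2-\|z_{t+1}\|_F^2$. Since also $H_t\preceq A$, Cauchy–Schwarz gives

$$\langle v,v-z_p\rangle=\sum_{t=1}^{p-1}\langle v,H_tz_t\rangle\le\sqrt{pa}.$$

Thus

$$\langle v,u_p\rangle\ge1-\sqrt{pa}-C\varepsilon.\tag{21}$$

**Step 2: motion of the frames.** Write $(1+x)I=K_t+((1+x)I-K_t)$, a sum of positive semidefinite matrices. Then

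$$\|E_t^\top v\|_F^2\le\frac{\langle v,N_tv\rangle}{2\eta^2}+4x^2\langle v,v((1+x)I-K_t)\rangle .$$

By (8), the last inner product is at most $\eta^{-1}\langle v,(I-B_t)v\rangle+2x\le C(a+x)$. The dual argument bounds $\|vE_t^\top\|_F^2$ in the same way. Summing, and using $px^2\le1$, gives

$$\sum_{t<p}\big(\|E_t^\top v\|_F^2+\|vE_t^\top\|_F^2\big)\le Ca+Cpx^3 .$$

By Lemma 4.2(ii), one step changes $P_tvQ_t^\top$ by at most $\|E_t^\top v\|_F+\|vE_t^\top\|_F+Cx^2$ in Frobenius norm. Therefore

$$\|P_pvQ_p^\top-P_0vQ_0^\top\|_F\le C\sqrt{pa}+C\sqrt\varepsilon.\tag{22}$$

Define the linear operator

$$\mathcal Dv:=b^{1-p}P_0^\top\,D_\nu(Q_pQ_p^\top)[P_0v]\,Q_0 .$$

The derivative of the projector, divided by $b^{p-1}$, is $P_pu_pW_p^{-1/2}Q_p^\top$ plus its transpose. By (21)–(22),

$$\|\mathcal D\|\le5,\qquad\langle v,\mathcal Dv\rangle\ge1-C\sqrt{p\langle v,Av\rangle}-C\sqrt\varepsilon\quad\text{whenever }\|v\|_F=1.\tag{23}$$

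**Step 3: little progress forces expansion.** Put

$$\mathcal G_0:=\frac{e^{\beta B_0}}{\operatorname{tr}e^{\beta B_0}},\qquad\mathcal G:=\frac{e^{\beta\bar B_p}}{\operatorname{tr}e^{\beta\bar B_p}},\qquad\theta:=\log\frac{\operatorname{tr}e^{\beta B_0}}{\operatorname{tr}e^{\beta\bar B_p}}\ge0 .$$

By Weyl's inequality, $\Psi(Z_p)\le\Psi(Z_0)-\theta+C\beta px^3$, and $\beta px^3\le C\ell^3x$. It remains to bound $\Pr(\theta>10^{-3})$.

We use the quantum Pinsker inequality (Watrous, 2018, Chapter 5). It states that positive definite matrices of trace one satisfy

$$\|\mathcal G-\mathcal G_0\|_1^2\le2\operatorname{tr}\mathcal G(\log\mathcal G-\log\mathcal G_0),$$

where $\|\cdot\|_1$ is the trace norm. Here $\log\mathcal G-\log\mathcal G_0=\beta(\bar B_p-B_0)+\theta I\preceq\theta I$. Hence $\|\mathcal G-\mathcal G_0\|_1\le\sqrt{2\theta}$.

The entropy of $\mathcal G$ is at most $\log(dk)\le2\ell$, and $\log\operatorname{tr}e^{\beta\bar B_p}\ge\beta b-\theta$. Therefore

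$$2\ell\ge\log\operatorname{tr}e^{\beta\bar B_p}-\beta\operatorname{tr}(\mathcal G\bar B_p)\ge\beta\operatorname{tr}(\mathcal GA)-\theta .$$

If $\theta\le10^{-3}$, this gives $p\operatorname{tr}(\mathcal GA)\le3/C_\beta$. Average (23) over an eigenbasis of $\mathcal G$, weighted by its eigenvalues. By Jensen's inequality, for large $C_\beta$,

$$\operatorname{tr}(\mathcal G_0\mathcal D)\ge1-C\sqrt{3/C_\beta}-C\sqrt\varepsilon-5\sqrt{0.002}\ge\tfrac12 .$$

For every value of $\theta$, we have $\operatorname{tr}(\mathcal G_0\mathcal D)\ge-5$.

**Step 4: expansion cannot be typical.** The vector field

$$\nu\longmapsto P_0\,\mathcal G_0\big[P_0^\top Q_pQ_p^\top Q_0\big]$$

has Frobenius norm at most $\sqrt k$. Since $P_0,Q_0,\mathcal G_0$ do not depend on $\nu$, its divergence is $b^{p-1}\operatorname{tr}(\mathcal G_0\mathcal D)$. The divergence theorem on the ball of radius $\sigma$ in $\mathbb R^{dk}$ gives

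$$\mathbb E\operatorname{tr}(\mathcal G_0\mathcal D)\le\frac{dk\sqrt k}{\sigma b^{p-1}}\le\frac14,$$

when $C_p$ is large relative to $C_\sigma$. With $\pi:=\Pr(\theta>10^{-3})$, Step 3 yields $\frac12(1-\pi)-5\pi\le\frac14$. Hence $\pi\ge1/22$. □

### B.3 Proof of Proposition 5.3

Omit the index $j$. If $\chi\le1+x/2000$ at any stage boundary, then (19) gives the conclusion.

Otherwise $\Psi\ge0$ after the last stage, while $\Psi\le2\ell+\beta x$ before the first. The errors in Lemma 5.2 total at most $Cm\ell^3x\le1$. So at most $10^3(2\ell+\beta x+1)$ stages have $\theta>10^{-3}$. For large $C_m$, this number is at most $m/44$.

Call a stage successful if it starts with $\chi\le1+x/2000$ or has $\theta>10^{-3}$. Given the past, each stage succeeds with probability at least $1/22$. By the Azuma–Hoeffding inequality, the probability of at most $m/44$ successes is at most $e^{-cm}\le e^{-3\ell}$. □

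### B.4 Proof of Lemma 5.4

Take $\zeta=(\zeta_0,\dots,\zeta_T)$ of norm one. Put $\zeta_{T+1}:=0$ and $\varepsilon:=\|DF^\top\zeta\|+\sigma_j$. The components of $DF^\top\zeta$ are $-D\iota^\top\zeta_0$ and $\zeta_t-D\mathcal T(Z_t)^\top\zeta_{t+1}$ for $0\le t\le T$.

**Step 1: reduction to the main block.** Let $u_t:=P_t^\top\zeta_t$, and let $s_t,w_t$ be the symmetric and skew parts of $Z_t^\top\zeta_t$. These coordinates are dual to those in (10). Transposing (10) gives $\|w_t-w_{t+1}\|_F\le C\varepsilon$, so $\|w_t\|_F\le CT\varepsilon$. It then gives

$$\begin{aligned}\|s_t\|_F&\le r\|s_{t+1}\|_F+Cx(t)\|u_{t+1}\|_F+CT\varepsilon,\\\|u_t-B_tu_{t+1}\|_F&\le Cx(t)^2\|u_{t+1}\|_F+Cx(t)\|s_{t+1}\|_F+CT\varepsilon .\end{aligned}$$

Define

$$g_t:=u_t-u_{t+1},\qquad\mathcal E:=x_0\|u_0\|_F^2+\sum_{t=0}^T\|g_t\|_F^2,\qquad\tau_t:=t+1/x_0 .$$

By Cauchy–Schwarz, $\|u_t\|_F^2\le\tau_t\mathcal E$. The function $x(t)$ is nonincreasing and $\tau_{t+i}\le(1+i)\tau_t$. Summing the first recursion therefore gives

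$$\|s_t\|_F\le Cx(t)\sqrt{\tau_t\mathcal E}+CT\varepsilon,\qquad\|u_t-B_tu_{t+1}\|_F\le Cx(t)^2\sqrt{\tau_t\mathcal E}+CT\varepsilon .$$

**Step 2: the energy identity.** With $A_t:=B_t-I$, expansion gives

$$\|u_t-B_tu_{t+1}\|_F^2=\langle g_t,B_tg_t\rangle+\|A_tu_{t+1}\|_F^2+\langle u_{t+1},A_tu_{t+1}\rangle-\langle u_t,A_tu_t\rangle.\tag{24}$$

Sum over $0\le t\le T$, using $u_{T+1}=0$ and $B_t\succeq\alpha I$:

$$\sum_t\|u_t-B_tu_{t+1}\|_F^2\ge\alpha\sum_t\|g_t\|_F^2+\langle u_0,(I-B_0)u_0\rangle+\sum_{t=1}^T\langle u_t,(B_{t-1}-B_t)u_t\rangle .$$

Apply (16) to the second term on the right and (9) to the third. Bounding the left side by Step 1, we obtain

$$c\,\mathcal E\le C\mathcal E\sum_tx(t)^3\tau_t+e^{C\ell_j}\varepsilon^2 .$$

By (11)–(12), $\sum_tx(t)^3\tau_t\le C\sum_ix_i\ell_i^6=C\epsilon_0$. The first term on the right is thus absorbed, and $\mathcal E\le e^{C\ell_j}\varepsilon^2$.

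**Step 3: conclusion.** Step 1 now bounds every coordinate of $\zeta$, so

$$1=\|\zeta\|\le e^{C\ell_j}\big(\|DF^\top\zeta\|+\sigma_j\big).$$

For large $C_\sigma$, this gives $\|DF^\top\zeta\|\ge\frac12e^{-C\ell_j}$. □

### B.5 Proof of Lemma 5.5

**Step 1: a flow on paths.** Let $\boldsymbol\nu:=(0,\nu_0,\dots,\nu_{T-1})$. The perturbed paths form the level set $F=\boldsymbol\nu$, and the unperturbed paths form $F=0$. On the open set where $DF$ is surjective, define the smooth vector field

$$\mathcal V(y):=-DF(y)^\dagger\boldsymbol\nu .$$

By Lemmas 4.1, A.1(ii) and 5.4, the norms of $DF$, $D^2F$ and $DF^\dagger$ are at most $e^{C\ell_j}$ on a ball of radius $e^{-C'\ell_j}$ around each admissible path. The dimension of the path space is also at most $e^{C\ell_j}$. Differentiating $DF^\dagger=DF^\top(DF\,DF^\top)^{-1}$ shows that, on these balls,

$$\|\mathcal V\|+|\operatorname{div}\mathcal V|\le e^{C\ell_j}\sigma_j<\min\{e^{-C'\ell_j},e^{-10\ell_j}\},$$

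provided $C_\sigma$ is large. The flow $\phi_z$ of $\mathcal V$ therefore exists for $0\le z\le1$ from each admissible path, and moves it by at most $e^{-10\ell_j}$. Since $DF\,\mathcal V=-\boldsymbol\nu$, we have $F(\phi_1(y))=F(y)-\boldsymbol\nu$ wherever $\phi_1$ is defined.

**Step 2: change of variables.** The map $y\mapsto(\Gamma,F(y))$ is injective. Its Jacobian is block triangular with identity diagonal blocks. In these coordinates,

$$\phi_1(\Gamma,f)=(\tilde h(\Gamma,f),\,f-\boldsymbol\nu).$$

Set $h:=\tilde h(\cdot,\boldsymbol\nu)$, which is smooth and injective on an open set containing $\mathcal B$. By Liouville's formula, on $\mathcal B$,

$$\det Dh=\det D\phi_1=\exp\int_0^1\operatorname{div}\mathcal V(\phi_z)\,dz\ge\exp(-e^{-10\ell_j}).$$

By Lemma A.1(i), the density at $h(\Gamma)$ is at least $\exp(-d^2e^{-10\ell_j})$ times the density at $\Gamma$. The product of these two factors is at least $1-e^{-3\ell_j}$. The change-of-variables formula completes the proof. □

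### B.6 Proof of Proposition 5.6

Put $a_j:=2-2^{-j}$. Let $\mathcal A_j$ be the set of $\Gamma$ with $\|\Gamma\|\le a_jR$ whose unperturbed trajectory satisfies

$$\chi(Z_{t_i'})\le1+a_jx_i/1000\qquad\text{for all }i<j.$$

Lemma A.1 gives $\Pr(\mathcal A_0)\ge1-\delta/2$.

Perturb only epoch $j$, independently of $\Gamma$. By Proposition 5.3 and Fubini's theorem, there is a fixed perturbation sequence for which

$$\mathcal B:=\{\Gamma\in\mathcal A_j:\text{the perturbed trajectory has }\chi(Z_{t_j'})\le1+x_j/1000\}$$

has probability at least $\Pr(\mathcal A_j)-e^{-3\ell_j}$.

By Lemma 4.1, $\chi$ is $C$-Lipschitz near localized points. Shadowing therefore changes $\|\Gamma\|$ and each value $\chi(Z_{t_i'})$ by at most $Ce^{-10\ell_j}\le2^{-j-1}x_j/1000$. Hence $h(\mathcal B)\subseteq\mathcal A_{j+1}$, and

$$\Pr(\mathcal A_{j+1})\ge\Pr(\mathcal A_j)-2e^{-3\ell_j}.$$

Since $\sum_j2e^{-3\ell_j}\le\delta/2$, the unperturbed trajectory is $j$-admissible with probability at least $1-\delta$, for each $j$. These admissibility events decrease in $j$, so their intersection has probability at least $1-\delta$. Lemma 5.1 completes the proof. □

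## C PROOFS :: EXPLICIT AND GAP-FREE RATES

In §C.1–C.2, we work on the event of Proposition 5.6. If $t\ge1$ lies in epoch $j$, then $j\le1+\log_2t$. By (12),

$$x(t)\le C\log^3(dqt/\delta)/t.\tag{25}$$

### C.1 Proof of Theorem 3.1(i)

**Step 1: a scalar recursion.** Put $\Pi_{>k}:=I-\Pi_{\le k}$ and

$$\gamma_t:=\|\Pi_{>k}Z_t\|,\qquad\omega_t:=\|W_t-I\|,\qquad e_t:=\gamma_t+\omega_t .$$

By (7),

$$E=P^\top\Pi_{\le k}(Q+PE)+P^\top\Lambda\Pi_{>k}QK .$$

The norms $\|\Pi_{\le k}P\|$ and $\|\Pi_{>k}Q\|$ both equal the sine of the largest principal angle, which is at most $2\gamma_t$. Hence $\|E_t\|\le C\gamma_t$. The update and (15) give

$$\gamma_{t+1}\le(1-\eta\Delta)\max\{1,\|\hat K_t\|\}\gamma_t,\qquad\omega_{t+1}\le(|1-2\eta|+C\omega_t)\omega_t+C\|E_t\|^2 .$$

Localization bounds each of $\|\hat K_t\|-1$, $\omega_t$ and $\|E_t\|$ by $Cx(t)$. Each is also at most $Ce_t$; for the first, use $Z_t^\top\Lambda Z_t\succeq(1-\omega_t-\gamma_t^2)I$. Since $\varrho\ge1/3$,

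$$e_{t+1}\le\varrho\big(1+C\min\{x(t),e_t\}\big)e_t.\tag{26}$$

**Step 2: the prefactor.** We have $e_0\le1$ and $1-\varrho\ge c\Delta$. By (25)–(26), $e_t\le\varrho^t\exp(C\log^4(dqt/\delta))$ for $t\ge1$. Hence $e_t\le\Delta\exp(-c\Delta t/2)$ for all $t\ge t_\star:=\lceil C'L^4/\Delta\rceil$, with $C'$ large. It follows that

$$\sum_{t\ge0}\min\{x(t),e_t\}\le\sum_{t<t_\star}x(t)+\sum_{t\ge t_\star}e_t\le CL^4 .$$

Returning to (26) gives $e_t\le\exp(CL^4)\varrho^t$ for all $t$.

**Step 3: iterates and reconstruction.** By (14), $\|Z_{t+1}-Z_t\|_F\le C\sqrt k\,e_t$. So $Z_t$ converges to some $Z_\star$ with $\Pi_{>k}Z_\star=0$ and $Z_\star^\top Z_\star=I$. Summing the tail, and absorbing $\sqrt k/(1-\varrho)$ into the prefactor, gives $\|Z_t-Z_\star\|_F\le\exp(CL^4)\varrho^t$. Set $X_\star=U\Lambda^{1/2}Z_\star$. Since $\|Z_t\|\le2$, both bounds in (3) follow. □

### C.2 Proof of Theorem 3.1(ii)

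Write $x=x(t)$. By (8), $QQ^\top=\Pi_++\Pi_0QQ^\top\Pi_0+O(x^2)$. The eigenvalues of $\Pi_0QQ^\top\Pi_0$ are therefore within $Cx^2$ of $\{0,1\}$. Rounding them gives a projector $\Pi'\preceq\Pi_0$ such that $\Pi:=\Pi_++\Pi'$ has rank $k$ and $\|ZZ^\top-\Pi\|\le Cx^2$. Now

$$\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}=\Lambda\Pi_-+\Lambda^{1/2}(\Pi_0-\Pi')\Lambda^{1/2}.$$

The two summands have orthogonal ranges. The second has rank $d-k-\operatorname{rank}\Pi_-$ and norm at most $(1-x)^{-1}$.

The nonzero eigenvalues of $M-M_k$ are those of $\Lambda\Pi_-$, together with $d-k-\operatorname{rank}\Pi_-$ eigenvalues that exceed $1-x$. So both norms of the displayed matrix are at most $(1-x)^{-2}$ times those of $M-M_k$.

The remainder $\Lambda^{1/2}(ZZ^\top-\Pi)\Lambda^{1/2}$ has rank at most $2k$ and norm at most $C\lambda_1x^2$. The triangle inequality and (25) prove (4). □

### C.3 Proof of Proposition 6.1

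Put $\lambda=1-\Delta$, and let $Y_t,Y_t'$ be the upper and lower $k\times k$ blocks of $Z_t$. They satisfy

$$Y_{t+1}=Y_t(\alpha I+\eta\hat K_t),\qquad Y'_{t+1}=Y'_t(\alpha I+\eta\lambda\hat K_t).$$

Since $\det(\alpha I+\eta\lambda\hat K_t)\ge\lambda^k\det(\alpha I+\eta\hat K_t)$,

$$\tan\vartheta_t=\lambda^{1/2}\|Y_t'Y_t^{-1}\|\ge\lambda^{1/2}|\det(Y_t'Y_t^{-1})|^{1/k}\ge\lambda^{t+q+1}|\det\Gamma|^{1/k}.$$

The matrices $\Omega_1,\Omega_2$ are exchangeable, so $|\det\Gamma|\ge1$ with probability $1/2$. □

### C.4 Proof of Corollary 6.2

The quoted theorem gives $\sum_te_t<\infty$ almost surely. Once $e_t$ is small, the identities in Step 1 of §C.1 give $\|\hat K_t\|\le1+Ce_t$ and $\|E_t\|\le Ce_t$ without localization. Hence $e_{t+1}\le\varrho(1+Ce_t)e_t$ for all large $t$, and $\sup_te_t/\varrho^t<\infty$. Step 3 of §C.1 then gives the bound on the iterates. □
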